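\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\interior}{Int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{Hybrid estimation of density level sets beyond the plug-in and excess mass rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accuracy with which a density level set can be reconstructed depends on the smoothness $p$ of the density and on the smoothness $q\geq p$ of its contours. Plug-in methods exploit $p$ and excess mass methods exploit $q$. The data-driven $r$-convex hull of Rodr\'iguez-Casal and Saavedra-Nieves combines both approaches, but does not improve on the plug-in rate. We show that the minimax Hausdorff rate in $\mathbb{R}^d$ is $(\log n/n)^{\kappa}$, with $1/\kappa=2+1/p+(d-1)/q$. If $1<p<q$, this is faster than both classical rates by a power of $n$. It is attained, uniformly in the level, by an estimator that only needs an upper bound for the smoothness, and whose output can be made $r$-convex with an estimated radius. For the distance in measure the minimax rate is $n^{-\kappa}$. If only the target contour is assumed to have smoothness $q$, the minimax rates are the same, but adaptation to $(p,q)$ in Hausdorff distance costs a power of $n$.
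\end{abstract}

\begin{keyword}
Density level set \sep hybrid methodology \sep excess mass \sep minimax rate \sep adaptation \sep $r$-convexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb{R}^d$, $d\geq2$. For $t>0$, we wish to recover the level set $G(t)=\{f\geq t\}$, which is the population target in density-based clustering and in outlier detection. We call $\partial G(t)$ the contour at level $t$. We write $P$ for the law of $X_1$, $P_n$ for the empirical measure, $\mu$ for the Lebesgue measure, and $\lambda_n=\log n/n$. The available estimators fall into three families, according to the regularity they use.

\medskip\noindent
\emph{Plug-in methods} threshold a density estimator $f_n$. If $f$ has smoothness $p$ and its gradient does not vanish on the contour, the uniform error of a kernel estimator gives the Hausdorff rate $\lambda_n^{p/(d+2p)}$. Rigollet and Vert (2009) obtained optimal rates in measure, without the logarithm. Singh, Scott and Nowak (2009) assume instead that $|f-t|$ grows like the power $\alpha$ of the distance to the contour. Their histogram adapts to $\alpha$ and nearly attains $\lambda_n^{1/(d+2\alpha)}$. They leave contours smoother than Lipschitz as a possible extension.

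\medskip\noindent
\emph{Excess mass methods} maximize $P_n(E)-t\mu(E)$ over a family of sets $E$, see Hartigan (1987) and Polonik (1995). With a local polynomial version, Tsybakov (1997) obtained the Hausdorff rate $\lambda_n^{q/((2\alpha+1)q+d-1)}$ for star-shaped sets whose contour has smoothness $q$, when $\alpha$ and $q$ are known. A nonvanishing gradient corresponds to $\alpha=1$. The exponent is then below $1/3$, however smooth $f$ is.

\medskip\noindent
\emph{Hybrid methods} combine smoothing with geometry, as in the granulometric smoothing of Walther (1997). Let $C_r(A)$ be the $r$-convex hull of $A$, that is, the complement of the union of the open balls of radius $r$ that miss $A$. Let $r_0(t)$ be the supremum of the radii with $C_r(G(t))=G(t)$. Rodr\'iguez-Casal and Saavedra-Nieves (2014) estimate $r_0(t)$ and take a hull of the sample points at which $f_n\geq t+D_n$. Their main result, Theorem 3.3, is the almost sure rate
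\begin{equation}\label{old}
\max\left\{\lambda_n^{p/(d+2p)},\ \lambda_n^{2/(d+1)}\right\}
\end{equation}
in Hausdorff distance and in measure. Rodr\'iguez-Casal and Saavedra-Nieves (2022) made it uniform in $t$. The bandwidth depends on $p$, and the offset $D_n=M\lambda_n^{p/(d+2p)}$ requires a constant $M$ that is large enough for the unknown $f$.

\medskip
When the gradient does not vanish, the contours are at least as smooth as $f$, and they can be much smoother. An elliptical density, for example, has analytic contours whatever its generator. We construct a hybrid estimator that profits from both kinds of regularity. Its rate is $\lambda_n^{\kappa(p,q)}$, where
\begin{equation}\label{kappa}
\kappa(p,q)=\left(2+\frac1p+\frac{d-1}{q}\right)^{-1}.
\end{equation}
The plug-in exponent is $\kappa(p,p)$ and the excess mass exponent is $\kappa(1,q)$, so both are exceeded whenever $1<p<q$. The estimator is not given $p$, $q$ or any constant of the model, and its Hausdorff rate is minimax. Under the hypotheses of (\ref{old}) alone, it removes the second term of (\ref{old}) and the need to know $p$ and $M$. To the best of our knowledge, the rate (\ref{kappa}) for $1<p<q$ and the results on adaptation to $(p,q)$ are new.

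The idea is to describe the contours locally as graphs $y=g(x,s)$, where $s$ is the level, and to smooth $g$ instead of $f$. Several ingredients come from earlier work. Local polynomial excess masses are due to Tsybakov (1997). Horowitz (1992) showed, for the finite-dimensional maximum score estimator, that smoothing can break a cube root barrier. Our offsets play the role of $D_n$ above. The last step of our selection rule is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Anisotropic selection rules for linear estimators go back to Kerkyacharian, Lepski and Picard (2001). Our statistics are not linear, and they need a different rule. Smoothing along estimated contours was used by Cheng and Hall (2003) to reduce variance. The closest minimax theory that we know of is that of Juditsky, Lepski and Tsybakov (2009), on sup-norm estimation of a composite function in white noise. In their model a single smooth function generates all the contours, and the rates differ from (\ref{kappa}).

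We write $B_r(z)$ and $B_r[z]$ for open and closed balls, and $\oplus$, $\ominus$ for Minkowski addition and subtraction. Errors are measured by the Hausdorff distance $d_H$ and by $d_\mu(A,A')=\mu(A\triangle A')$. Upper bounds are stated for
\[
d_*(A,A')=d_H(A,A')+d_H(\partial A,\partial A')+d_\mu(A,A').
\]

Section \ref{sel} gives the assumptions and the estimator. Section \ref{main} states the upper and lower bounds, and Section \ref{ex} compares the exponents in an example. The proofs are in Section \ref{proofs}, and the published inequalities that they use are stated in Section \ref{app}.

\section{Selection of the smoothing parameters}\label{sel}

The rate (\ref{old}) was proved under the following assumption on $f$.

\begin{description}
\item[A.] There are $l\leq u<\sup f$ and $\zeta>0$ such that $G(u+\zeta)$ is bounded and $\overline{G(l-\zeta)}\setminus\interior(G(u+\zeta))$ lies in a bounded open set $U$. On $U$, $f$ is of class $\mathcal{C}^p$ with $p\geq1$, $\nabla f$ is Lipschitz, and $\|\nabla f\|\geq m>0$.
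\end{description}

We separate the regularity of the density from that of its contours. For $\beta>0$, let $j$ be the largest integer strictly below $\beta$. The H\"older norm $\|\cdot\|_\beta$ is the maximum of the sup norms of the derivatives of order at most $j$ and the $(\beta-j)$-H\"older constants of those of order $j$. Let $L\geq1$, $\alpha>0$, $p,q>1$, and write $\Gamma=\partial G(t)$.

\begin{description}
\item[B.]
\begin{enumerate}
\item $1/L\leq t\leq L$, $\emptyset\neq G(t)\subset B_L[0]$, and
\[|f(z)-t|\geq L^{-1}\min\{d(z,\Gamma),1\}^\alpha\quad\mbox{for all }z\in\mathbb{R}^d.\]
\item If $|s-t|<1/L$, then $G(s)=\{\Phi_s\geq0\}$ for some $\Phi_s:\mathbb{R}^d\to\mathbb{R}$ such that $\|\Phi_s\|_q\leq L$ and $\|\nabla\Phi_s\|\geq1/L$ on $\{\Phi_s=0\}$.
\item For each $z\in\Gamma$, $\|f\|_p\leq L$ on $B_{1/L}(z)$ and $\|\nabla f(z)\|\geq1/L$.
\end{enumerate}
\end{description}

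\begin{definition}
For $1<p\leq q$, $\mathcal{F}_t(p,q,L)$ is the class of densities that satisfy (B.1) with $\alpha=1$, (B.2) and (B.3). The larger class $\mathcal{F}^1_t(p,q,L)$ is obtained by requiring (B.2) only for $s=t$. The class $\mathcal{E}_t(\alpha,q,L)$ is defined by (B.1) and (B.2).
\end{definition}

Densities in $\mathcal{E}_t(\alpha,q,L)$ need not be continuous or bounded. Assumption (A) corresponds to the diagonal $p=q$.

\begin{proposition}\label{AB}
Under (A), let $\bar p=\max\{p,2\}$. There is $L$ such that $f\in\mathcal{F}_t(\bar p,\bar p,L)$ for all $t\in[l,u]$.
\end{proposition}

\subsection{Defining the estimator}

Fix an integer $N\geq2$. Like the order of a kernel, it bounds the smoothness that can be exploited. For $n\geq3$, put $V=2(d+N^{d-1}+1)$ and
\[
\rho=\frac1{\log n},\qquad \omega=e^{-\sqrt{\log n}},\qquad a=\frac4n\log\left(16dn^2(2n+1)^V\right).
\]
Thus $a$ is of order $\lambda_n$. For all $c,c'>0$ we have $\omega^c=o(\rho^{c'})$ and $n^{-c}=o(\omega^{c'})$.

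Let $\mathcal{P}_j$ be the space of polynomials in $j$ variables with degree less than $N$ in each variable. The means over the $N^j$ unit cubes of $[0,N]^j$ define a linear bijection from $\mathcal{P}_j$ onto $\mathbb{R}^{N^j}$. Indeed, for $j=1$, $N$ vanishing means give $N$ zeros, and the general case follows by tensor products. Let $\Lambda=\Lambda(d,N)\geq1$ be the smallest constant such that
\begin{equation}\label{Lambda}
\sup_{[0,N]^d}|\Pi|\leq\Lambda\max_{i\in\{0,\dots,N-1\}^d}\left|\int_{i+[0,1]^d}\Pi\right|,\qquad \Pi\in\mathcal{P}_d.
\end{equation}
In terms of means, this inequality is unchanged by translating and rescaling the coordinates.

\medskip\noindent
\emph{Local coordinates.} A crude pilot set locates the contour:
\[
\tilde G=\{z:P_n(z+[0,\omega]^d)\geq t\omega^d\}.
\]
A point $z$ is \emph{doubtful} if $B_{\rho^2}[z]$ meets both $\tilde G$ and its complement. For such a point, choose $v\in\{\pm e_1,\dots,\pm e_d\}$ to maximize
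\[
\int_{\tilde G\cap B_\rho(z)}\langle z-w,v\rangle\,dw.
\]
All ties are broken in a fixed order. We write a point $w$ as $(x,y)$, where $y=\langle w-z,v\rangle$ and $x$ collects the other $d-1$ coordinates of $w-z$. Put $Q_h=[0,Nh]^{d-1}$. An \emph{$h$-cell} is a closed cube of the grid $h\mathbb{Z}^{d-1}$.

\medskip\noindent
\emph{Truncated excess mass.} For an $h$-cell $R$, let $Z_R=R\times[-\rho,\rho]$. Let $\mathcal{A}(R)$ consist of the sets $Z_R\cap\{y\leq\pi(x)\}$, where $\pi\in\mathcal{P}_{d-1}$ has rational coefficients. For $b>0$, define
\begin{align*}
\Psi_{s,b}(E,E')&=b\mu(E\cap E')+P_n(E\setminus E')-s\mu(E\setminus E'),\\
T(R,s,b)&=-\rho+\frac{1}{bh^{d-1}}\sup_{E\in\mathcal{A}(R)}\ \inf_{E'\in\mathcal{A}(R)}\Psi_{s,b}(E,E').
\end{align*}
This statistic estimates the mean height above $R$ of the contours with levels in $[s,s+b]$. So $h$ is a bandwidth along the contours and $b$ is a bandwidth across levels.

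Let $\mathcal{H}$ be the set of powers of two in $[1/n,\omega]$. Given a target accuracy $\epsilon>0$ and $h,b\in\mathcal{H}$, put
\[
D=\frac{3ta}{\epsilon bh^{d-1}},\qquad s_i=t+ib,\qquad T_i^\pm(R,b)=T(R,s_i\mp D,b),
\]
for $0\leq i<N$ and every $h$-cell $R$. The pair $(h,b)$ is \emph{admissible} if $D\leq b/2$.

The values $T_i^-$ and $T_i^+$ bracket the mean height, up to a multiple of $\epsilon$, provided that the contours are nearly polynomial over $R$. The first step of the next rule checks this proviso on smaller cells.

\begin{definition}\label{rule}
Fix a doubtful point $z$ and $\epsilon>0$.
\begin{enumerate}
\item A value $H\in\mathcal{H}$ is accepted if the following holds for each admissible $(h,b)$ with $h\leq H$ and each $i$. There is $\pi\in\mathcal{P}_{d-1}$ whose mean over every $h$-cell $R\subset Q_H$ belongs to
\[[T_i^-(R,b)-4\epsilon,\ T_i^+(R,b)+4\epsilon].\]
\item An admissible pair $(h,b)$ is a candidate if $h$ is accepted and $T_i^+(R,b)-T_i^-(R,b)\leq8\epsilon$ for all $i$ and all $h$-cells $R\subset Q_h$.
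\item If there are candidates, take one with the smallest $b$. Let $\hat\Pi\in\mathcal{P}_d$ have mean $T_i^+(R,b)$ over each of the $N^d$ boxes $R\times[s_i,s_i+b]$ with $R\subset Q_h$. Set $\hat g_\epsilon=\hat\Pi(0,t)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{est}
For a doubtful $z$, intersect successively the intervals
\[[\hat g_\epsilon-50\Lambda^2\epsilon,\ \hat g_\epsilon+50\Lambda^2\epsilon],\qquad \epsilon=1,\tfrac12,\tfrac14,\dots,\quad\epsilon\geq1/n.\]
Stop before the first interval that is undefined or would make the intersection empty. Let $\hat g(z)$ be the midpoint of the result, or $0$ if $\hat g_1$ is undefined.

A point $z\in n^{-1}\mathbb{Z}^d$ is retained if it is doubtful and $\hat g(z)\geq0$, or if it is not doubtful and lies in $\tilde G$. The estimator $\hat G_n(t)$ is the union of the cubes $z+[0,1/n]^d$ over the retained points.
\end{definition}

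\section{Main results}\label{main}

The estimator depends only on the sample, $t$ and $N$. Theorem \ref{upper} shows that it adapts to both smoothness indices.

\begin{theorem}\label{upper}
Let $1<q\leq N$ and $L\geq1$.
\begin{enumerate}
\item[(a)] Let $1<p\leq q$. There are $C$ and $n_0$, depending only on $d,N,p,q,L$, with the following property. For every density $f$ and $n\geq n_0$, with probability at least $1-n^{-2}$,
\begin{equation}\label{bound}
d_*(\hat G_n(t),G(t))\leq C\left(\frac{\log n}{n}\right)^{\kappa(p,q)}
\end{equation}
simultaneously for all $t$ such that $f\in\mathcal{F}_t(p,q,L)$.
\item[(b)] For every $\alpha>0$, the same holds on $\mathcal{E}_t(\alpha,q,L)$ with exponent $q/((2\alpha+1)q+d-1)$. The constants then depend on $\alpha$ instead of $p$.
\end{enumerate}
\end{theorem}

By part (b), if $f$ is not smooth or its gradient vanishes, the same estimator attains the rate of Tsybakov (1997) without knowing $\alpha$ or $q$. To return to the setting of (\ref{old}), define
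\[
\hat r_n(t)=\sup\{r\in(0,n]:C_r(\hat G_n(t))\subset\hat G_n(t)\oplus B_\rho[0]\}.
\]

\begin{corollary}\label{cor}
Assume (A), with $\bar p=\max\{p,2\}\leq N$. Let $q\in[\bar p,N]$ be such that (B.2) holds for all $t\in[l,u]$ with a common $L$. The choice $q=\bar p$ is always possible. Then, almost surely,
\[
\sup_{t\in[l,u]}d_*(\hat G_n(t),G(t))=O\left(\lambda_n^{\kappa(\bar p,q)}\right).
\]
For each $t\in[l,u]$ and $\nu\in(0,1)$, almost surely, $\hat r_n(t)\to r_0(t)\in(0,\infty]$ and the hull $C_{\nu\hat r_n(t)}(\hat G_n(t))$ converges to $G(t)$ at the same rate.
\end{corollary}

\begin{remark}
This rate is never slower than (\ref{old}). It is faster by a power of $n$ if $q>p$ or if $p(d-3)>2d$. When $q>p$, a finer analysis of the earlier estimator could not give it. For large $M$, Propositions 6.1 and 6.2 of Rodr\'iguez-Casal and Saavedra-Nieves (2014) show that its sample points eventually lie in $G(t+D_n/2)\subset G(t)\ominus B_{cD_n}[0]$, for some $c>0$. The last set is an intersection of translates of $G(t)$, so it is $r$-convex for $r<r_0(t)$. It therefore contains their hull, whose Hausdorff error is at least $cD_n$.
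\end{remark}

The exponent (\ref{kappa}) is optimal. Below, infima are over all estimators.

\begin{theorem}\label{lower}
Let $t>0$, $1<p\leq q$ and $\kappa=\kappa(p,q)$. If $L$ is large enough, there is $c>0$ such that, for all large $n$,
\begin{align*}
\inf_{\check G}\sup_{f\in\mathcal{F}_t(p,q,L)}\mathbb{P}\left(d_H(\check G,G(t))\geq c\lambda_n^{\kappa}\right)&\geq1/2,\\
\inf_{\check G}\sup_{f\in\mathcal{F}_t(p,q,L)}\mathbb{P}\left(d_\mu(\check G,G(t))\geq cn^{-\kappa}\right)&\geq1/2.
\end{align*}
\end{theorem}

Like (A), condition (B.2) involves the levels near $t$. The last result shows that the extra smoothness of the neighbouring contours does not affect the minimax rates, but that Theorem \ref{upper} would be false without it.

\begin{theorem}\label{one}
\begin{enumerate}
\item[(a)] Let $1<p\leq q$ be known. Uniformly over $\mathcal{F}^1_t(p,q,L)$ and for large $n$, there is an estimator that satisfies (\ref{bound}) with probability at least $1-n^{-2}$, and an estimator $\check G$ with $\mathbb{E}\,d_\mu(\check G,G(t))\leq Cn^{-\kappa(p,q)}$.
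\item[(b)] Let $t>0$ and $1<p<p'\leq q'<q$. If $L$ is large enough, there is $c>0$ such that, for all large $n$,
\[
\inf_{\check G}\ \sup_{f\in\mathcal{F}^1_t(p,q,L)\cup\mathcal{F}_t(p',q',L)}\mathbb{P}\left(d_H(\check G,G(t))\geq cn^{-\kappa(p,q')}\right)\geq1/4.
\]
Since $\kappa(p,q')<\min\{\kappa(p,q),\kappa(p',q')\}$, every estimator loses a power of $n$ on one of the two classes.
\end{enumerate}
\end{theorem}

\begin{remark}
The minimax rates are thus $\lambda_n^\kappa$ for $d_H$ and $n^{-\kappa}$ for $d_\mu$. For $d_\mu$, the logarithm is removed here only when $p$ and $q$ are known. Unlike the estimator behind (\ref{old}), $\hat G_n(t)$ need not be contained in $G(t)$. The constants in Section \ref{sel} were chosen to simplify the proofs, and no claim is made about moderate sample sizes.
\end{remark}

\section{An example}\label{ex}

Let $f(z)=\varphi((z-\theta)^\top\Sigma^{-1}(z-\theta))$ be an elliptical density with a decreasing generator $\varphi$, and let $t=\varphi(r)>0$ for some $r>0$. Suppose that $\varphi$ has smoothness $p>1$ near $r$ and that $\varphi'(r)<0$. The nearby contours are ellipsoids, so for every $q\geq p$ we have $f\in\mathcal{F}_t(p,q,L)$ for some $L$. The table gives the exponent of $\lambda_n$ in each Hausdorff bound for $q=N=10$.

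\begin{center}
\begin{tabular}{cc|cccc}
$d$&$p$&Rate (\ref{old})&Plug-in&Excess mass&Theorem \ref{upper}\\ \hline
2&2&0.333&0.333&0.323&0.385\\
5&2&0.222&0.222&0.294&0.345\\
10&2&0.143&0.143&0.256&0.294\\
10&4&0.182&0.222&0.256&0.317
\end{tabular}
\end{center}

As $q$ and $N$ grow, the exponent tends to the univariate value $p/(2p+1)$ in every dimension. The estimator makes no use of the elliptical model. The same gain holds for nonconvex or disconnected level sets with smooth contours.

\section{Proofs}\label{proofs}

Positive constants $c$ and $C$ may change from line to line. In the proofs of the upper bounds, the constants, the $o(\cdot)$ terms and the required size of $n$ depend only on $d$, $N$ and the parameters of the class.

\medskip\noindent\emph{Proof of Proposition \ref{AB}.}

The set $K=\overline{G(l-\zeta)}\setminus\interior(G(u+\zeta))$ is a compact subset of $U$. Also, $G(l-\zeta)$ is bounded, so $l>\zeta$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[l-\zeta/4,u+\zeta/4]$, and constant on each side of $[l-\zeta/2,u+\zeta/2]$. Then $\chi\circ f$ is locally constant outside $K$ and has smoothness $\bar p$ in $U$. Hence $\|\chi\circ f\|_{\bar p}<\infty$, and (B.2) holds with $\Phi_s=\chi\circ f-s$. Condition (B.3) holds because $\Gamma\subset K$.

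For (B.1) it is enough to consider points with $|f(z)-t|$ below a small constant. Such a point lies in $K$. Moving from it along $\pm\nabla f(z)$, we reach $\Gamma$ within distance $2|f(z)-t|/m$.\hfill$\Box$

\medskip\noindent\emph{Proof of Theorem \ref{upper}.}

The two parts are proved together. Put $\gamma=1/\alpha$, so that $\gamma=1$ in (a). In (b), also put $p=\gamma$. In both cases $\gamma\leq p$, and the claimed rate is $\delta=\lambda_n^\kappa$ with
\begin{equation}\label{unified}
\frac1\kappa=2+\frac{2-\gamma}{p}+\frac{d-1}{q}.
\end{equation}

Let $\mathcal{S}$ be the class of sets $K\cap\{\pi_1(x)<y\leq\pi_2(x)\}$. Here $K$ is a closed box parallel to the axes, $y$ is a signed coordinate, $x$ collects the other coordinates, and $\pi_1,\pi_2\in\mathcal{P}_{d-1}$. This class is translation invariant. Let
\[
\Omega_n=\left\{\left|\sqrt{P_n(S)}-\sqrt{P(S)}\right|\leq\sqrt a\ \mbox{ for all }S\in\mathcal{S}\right\}.
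\]
This event does not depend on $t$. After the next lemma the argument is deterministic on $\Omega_n$, which gives the uniformity in $t$.

\begin{lemma}\label{dev}
We have $\mathbb{P}(\Omega_n)\geq1-n^{-2}$. On $\Omega_n$, for $S\in\mathcal{S}$ and $0<D\leq t$,
\begin{align}
P_n(S)&\geq\int_S\left(\min\{f,2t\}-D\right)-3ta/D,\label{devlow}\\
P_n(S)&\leq\int_S(f+D)+3ta/D\quad\mbox{if $f\leq2t$ on $S$.}\label{devup}
\end{align}
\end{lemma}

\begin{proof}
Boxes have at most $(2n+1)^{2d}$ traces on $2n$ points. For each of the $2d$ choices of $y$, the sets $\{\pi(x)-y\geq0\}$ are defined by functions in a vector space of dimension $N^{d-1}+1$, which bounds their Vapnik--Chervonenkis (VC) dimension. By Sauer's lemma, $\mathcal{S}$ has at most $2d(2n+1)^V$ traces. Proposition \ref{VC}(a) and the definition of $a$ give the first claim.

Let $I=\int_S\min\{f,2t\}\leq P(S)$. On $\Omega_n$,
\[P_n(S)\geq(\sqrt I-\sqrt a)_+^2\geq I-2\sqrt{aI}.\]
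If $I=P(S)$, then also $P_n(S)\leq I+2\sqrt{aI}+a$. It remains to note that $2\sqrt{aI}\leq D\mu(S)+2ta/D$ and $a\leq ta/D$.
\end{proof}

We record three consequences of (B.2). Let $z_0\in\partial G(s)=\{\Phi_s=0\}$, and let $\eta$ be the outer unit normal at $z_0$. By Taylor's formula,
\begin{equation}\label{flat}
\Phi_s(w)\langle w-z_0,\eta\rangle<0\quad\mbox{if }\|w-z_0\|\leq r\leq1,\ |\langle w-z_0,\eta\rangle|>Cr^{\min\{q,2\}}.
\end{equation}
In particular, for $r\leq c$ the points $z_0\pm r\eta$ lie on opposite sides of the contour, at distance at least $r/2$ from it.

Next, $\Gamma$ is covered by a bounded number of balls in each of which some partial derivative of $\Phi_t$ is bounded away from zero. In each ball it is part of a Lipschitz graph, so
\begin{equation}\label{tube}
\mu(\Gamma\oplus B_r[0])\leq Cr,\qquad r\leq1.
\end{equation}

Finally, for a compact set $A$ and $\Delta\leq c$,
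\begin{equation}\label{convert}
A\triangle G(t)\subset\Gamma\oplus B_\Delta[0]\quad\Longrightarrow\quad d_*(A,G(t))\leq C\Delta.
\end{equation}
Indeed, $\partial A\subset\Gamma\oplus B_\Delta[0]$, and for each $z_0\in\Gamma$ we have $z_0-3\Delta\eta\in A$ and $z_0+3\Delta\eta\notin A$. This bounds both Hausdorff distances, and (\ref{tube}) bounds $d_\mu$.

Call a pair $(z,v)$ \emph{regular} if there is $z_0\in\Gamma$, with outer normal $\eta$, such that $\|z-z_0\|\leq2\rho^2$ and $\langle v,\eta\rangle\geq1/(2\sqrt d)$.

\begin{lemma}\label{pilot}
On $\Omega_n$, a point that is not doubtful belongs to $\tilde G$ if and only if it belongs to $G(t)$. A doubtful point and its selected direction form a regular pair.
\end{lemma}

\begin{proof}
Suppose that $d(w,\Gamma)\geq\rho^3$. The cube $w+[0,\omega]^d$ lies on one side of $\Gamma$, and $|f-t|\geq2\omega$ on it by (B.1). Apply Lemma \ref{dev} with $D=\omega$. Since $3ta/\omega<\omega^{d+1}$, we get $w\notin\tilde G\triangle G(t)$.

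Let $z_0$ be a point of $\Gamma$ nearest to $z$. If $\|z-z_0\|<\rho^3$, the points $z_0\pm\rho^2\eta/2$ show that $z$ is doubtful. This proves the first claim.

If $z$ is doubtful, the first paragraph gives $\|z-z_0\|\leq2\rho^2$. Together with (\ref{flat}), it also shows that inside $B_\rho(z)$ the set $\tilde G$ differs from $\{w:\langle w-z,\eta\rangle\leq0\}$ by a volume $o(\rho^d)$. Hence
\[\int_{\tilde G\cap B_\rho(z)}(z-w)\,dw=c_d\,\rho^{d+1}(\eta+o(1))\]
with $c_d>0$, and $\langle v,\eta\rangle\geq d^{-1/2}-o(1)$.
\end{proof}

\begin{lemma}\label{chart}
Let $(z,v)$ be regular. Put $Z=Q_\omega\times[-\rho,\rho]$ and $W=[t-\omega,t+(N+1)\omega]$. There is $g:Q_\omega\times W\to[-\rho/2,\rho/2]$ such that $G(s)\cap Z=\{(x,y)\in Z:y\leq g(x,s)\}$ and
\[
\|g(\cdot,s)\|_q\leq C,\qquad |g(x,s)-g(x,t)|\leq C|s-t|^\gamma.
\]
Under (B.3), moreover, $-C\leq\partial_yf\leq-c$ on $Z$ and $\|g(x,\cdot)\|_p\leq C$.
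\end{lemma}

\begin{proof}
Let $s\in W$. By (B.1),
\begin{equation}\label{near}
d(w,\Gamma)\leq(L|s-t|)^\gamma=o(\rho^2)\quad\mbox{for }w\in G(s)\triangle G(t).
\end{equation}
So $\Phi_s$ vanishes at some point $z_s$ between $z_0-\rho^2\eta$ and $z_0+\rho^2\eta$. Let $\eta_s$ be the outer normal of $G(s)$ at $z_s$. By (\ref{flat}) and (\ref{near}), the halves of $B_\rho(z)$ with outer normals $\eta$ and $\eta_s$ both agree with $G(s)\cap B_\rho(z)$ up to a volume $o(\rho^d)$. Therefore $\eta_s=\eta+o(1)$.

Since $\nabla\Phi_s=\nabla\Phi_s(z_s)+o(1)$ on $Z$, we get $\partial_y\Phi_s\leq-c$ there. Also $|\Phi_s(x,0)|\leq C\rho^2$ for $x\in Q_\omega$. So $\Phi_s(x,\cdot)$ has a unique zero $g(x,s)$ in $[-\rho,\rho]$, and $|g|\leq C\rho^2$. By implicit differentiation, each $x$-derivative of $g$ is a polynomial in $1/\partial_y\Phi_s$ and in derivatives of $\Phi_s$ of no higher order, evaluated on the graph. This gives $\|g(\cdot,s)\|_q\leq C$.

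If $y$ lies strictly between $g(x,s)$ and $g(x,t)$, then $w=(x,y)$ belongs to $G(s)\triangle G(t)$, and
\[c|y-g(x,t)|\leq|\Phi_t(w)|\leq Cd(w,\Gamma).\]
The second bound follows from (\ref{near}).

Under (B.3), $\nabla f(z_0)$ is a negative multiple of $\eta$ with norm at least $1/L$, and $\nabla f=\nabla f(z_0)+o(1)$ on $Z$. This bounds $\partial_yf$. Then $g(x,\cdot)$ is the inverse of $f(x,\cdot)$, and differentiating the inverse gives the last bound.
\end{proof}

Fix a doubtful point and work on $\Omega_n$. Write $\bar g(R,s,b)$ for the mean of $g$ over $R\times[s,s+b]$.

\begin{lemma}\label{bracket}
Let $R\subset Q_\omega$ be an $h$-cell, $[s,s+b]\subset W$ and $0<D\leq t$. Suppose that $g(\cdot,s)$ and $g(\cdot,s+b)$ are each within $e$ of an element of $\mathcal{P}_{d-1}$, uniformly on $R$. Then
\[
T(R,s+D,b)-\xi\leq\bar g(R,s,b)\leq T(R,s-D,b)+\xi,\qquad \xi=2e+\frac{3ta}{Dbh^{d-1}}.
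\]
\end{lemma}

\begin{proof}
Let $F=\min\{(f-s)_+,b\}=\int_s^{s+b}\mathbf{1}_{G(s')}\,ds'$. By Fubini's theorem,
\begin{equation}\label{layer}
\int_{Z_R}F=bh^{d-1}\left(\bar g(R,s,b)+\rho\right).
\end{equation}
After increasing $e$ by an arbitrarily small amount, we may take $e$ and the coefficients of the two polynomials to be rational. Shifting them by $\mp e$ gives $E_0,E_0'\in\mathcal{A}(R)$ with
\[E_0\subset G(s)\cap Z_R,\qquad E_0'\supset G(s+b)\cap Z_R,\]
where each difference has volume at most $2eh^{d-1}$.

On $Z_R\setminus E_0'$ we have $f<s+b\leq2t$ and $f-s\leq F$. On $G(s+b)$ we have $F=b$. By (\ref{devup}), for every $E$,
\[
\Psi_{s+D,b}(E,E_0')\leq b\mu(E_0')+\int_{Z_R\setminus E_0'}F+\frac{3ta}{D}\leq\int_{Z_R}F+bh^{d-1}\xi.
\]
On $E_0$ we have $F\leq b$ and $F\leq\min\{f,2t\}-s$. By (\ref{devlow}), for every $E'$,
\[
\Psi_{s-D,b}(E_0,E')\geq\int_{E_0}F-\frac{3ta}{D}\geq\int_{Z_R}F-bh^{d-1}\xi.
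\]
The last two displays and (\ref{layer}) give the two inequalities.
\end{proof}

For the offset $D$ used by the estimator, $\xi=2e+\epsilon$. Admissible pairs satisfy $D\leq\omega\leq t$, so the lemma applies to them.

\begin{lemma}\label{select}
There is a constant $C_*$ such that, for every $\epsilon\geq C_*\delta$, the value $\hat g_\epsilon$ is defined and $|\hat g_\epsilon-g(0,t)|\leq50\Lambda^2\epsilon$.
\end{lemma}

\begin{proof}
Choose $h_*,b_*\in\mathcal{H}$ within a factor two of $\delta^{1/q}$ and $\delta^{1/p}$. This is possible because $\kappa/q$ and $\kappa/p$ lie in $(0,1)$. The proof has five steps.

\begin{enumerate}
\item \emph{Approximation at the scale $(h_*,b_*)$.} Let $Q\subset Q_\omega$ be a cube of side $Nh_*$, parallel to the axes. On $Q$, each $g(\cdot,s)$ is within $C\delta$ of its Taylor polynomial at a vertex. This polynomial lies in $\mathcal{P}_{d-1}$ because $q\leq N$. On $I_*=[t,t+Nb_*]$, each $g(x,\cdot)$ is within $Cb_*^p\leq C\delta$ of an element of $\mathcal{P}_1$, namely a Taylor polynomial in case (a) and a constant in case (b).

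So $g$ is within $C\delta$ of its Lagrange interpolant in $s$ at $N$ equally spaced nodes of $I_*$. In this interpolant, replace $g(\cdot,s)$ at each node by its Taylor polynomial. For $C_*$ large enough we obtain:
\begin{enumerate}
\item[(i)] for every $s\in W$, $g(\cdot,s)$ is within $\epsilon$ of its Taylor polynomial on $Q$;
\item[(ii)] $g$ is within $\epsilon$ of some $\Pi_Q\in\mathcal{P}_d$ on $Q\times I_*$.
\end{enumerate}

\item \emph{The statistics at the scale $(h_*,b_*)$ are accurate.} Let $D$ and $s_i$ correspond to this pair. The oscillation of $g(x,\cdot)$ on $[t-b_*,t+(N+1)b_*]$ is at most $\tau=C\delta^{\gamma/p}$. By (\ref{unified}),
\[
\frac{D}{b_*}=\frac{3ta}{\epsilon b_*^2h_*^{d-1}}\leq\frac{C\delta^{2-\gamma/p}}{\epsilon}\leq\frac{C\delta}{\epsilon},\qquad \frac{2D\tau}{b_*}\leq\frac{C\delta^2}{\epsilon}.
\]
For $C_*$ large enough, the pair is therefore admissible, and
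\[
|\bar g(R,s_i\pm2D,b_*)-\bar g(R,s_i,b_*)|\leq2D\tau/b_*\leq\epsilon
\]
for every $h_*$-cell $R\subset Q_\omega$. By (i), Lemma \ref{bracket} applies with $e=\epsilon$ at $s=s_i$ and at $s=s_i\pm2D$. It gives
\begin{align*}
\bar g(R,s_i,b_*)-3\epsilon&\leq T_i^+(R,b_*)\leq\bar g(R,s_i-2D,b_*)+3\epsilon,\\
\bar g(R,s_i+2D,b_*)-3\epsilon&\leq T_i^-(R,b_*)\leq\bar g(R,s_i,b_*)+3\epsilon.
\end{align*}
Consequently,
\begin{equation}\label{oracle}
|T_i^\pm(R,b_*)-\bar g(R,s_i,b_*)|\leq4\epsilon.
\end{equation}

\item \emph{The pair $(h_*,b_*)$ is a candidate.} By (\ref{oracle}), it is enough to show that $h_*$ is accepted. Let $(h,b)$ be admissible with $h\leq h_*$, and fix $i$. Let $\pi$ be the average over $s\in[s_i,s_i+b]$ of the Taylor polynomials of $g(\cdot,s)$ at $0$. Their coefficients are bounded, and they are measurable in $s$ as limits of difference quotients of $g$.

For an $h$-cell $R\subset Q_{h_*}$, (i) shows that the mean of $\pi$ over $R$ is within $\epsilon$ of $\bar g(R,s_i,b)$. By (i) and Lemma \ref{bracket}, the latter lies in $[T_i^-(R,b)-3\epsilon,T_i^+(R,b)+3\epsilon]$. So $\pi$ meets the requirement of Definition \ref{rule}.

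\item \emph{If $H$ is accepted, there is $\Pi\in\mathcal{P}_d$ such that}
\begin{equation}\label{accepted}
|g-\Pi|\leq10\Lambda\epsilon\quad\mbox{on }Q_H\times I_*.
\end{equation}
For $H\leq h_*$ this follows from (ii). For $H>h_*$, the acceptance condition for the pair $(h_*,b_*)$ provides polynomials $\pi_0,\dots,\pi_{N-1}$. By (\ref{oracle}), the mean of $\pi_i$ over any $h_*$-cell $R\subset Q_H$ is within $8\epsilon$ of $\bar g(R,t+ib_*,b_*)$.

Let $\ell_i\in\mathcal{P}_1$ have mean $\mathbf{1}_{\{i=j\}}$ over $[t+jb_*,t+(j+1)b_*]$ for $0\leq j<N$. Put $\Pi(x,s)=\sum_i\pi_i(x)\ell_i(s)$. Since $H/h_*$ is an integer, $Q_H$ is tiled by cubes $Q$ of side $Nh_*$. For each of them, the means of $\Pi-\Pi_Q$ over the $N^d$ boxes of $Q\times I_*$ are at most $9\epsilon$ in absolute value. By (\ref{Lambda}) and (ii), $|g-\Pi|\leq9\Lambda\epsilon+\epsilon$ on $Q\times I_*$.

\item \emph{Conclusion.} By Step 3, a pair $(h,b)$ is selected and $b\leq b_*$. Its levels $s_i$ and $s_i+b$ therefore lie in $I_*$. Since $h$ is accepted, (\ref{accepted}) allows us to use Lemma \ref{bracket} with $e=10\Lambda\epsilon$ on the $h$-cells of $Q_h$. As $T_i^+-T_i^-\leq8\epsilon$, this gives
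\[
|T_i^+(R,b)-\bar g(R,s_i,b)|\leq(20\Lambda+9)\epsilon\leq29\Lambda\epsilon.
\]
So the $N^d$ means of $\hat\Pi-\Pi$ are at most $39\Lambda\epsilon$ in absolute value. By (\ref{Lambda}) and (\ref{accepted}), $|\hat g_\epsilon-g(0,t)|\leq39\Lambda^2\epsilon+10\Lambda\epsilon$.\qedhere
\end{enumerate}
\end{proof}

Let $\epsilon_*$ be the power of two in $[C_*\delta,2C_*\delta)$. It lies in $[1/n,1]$ because $0<\kappa<1$. By Lemma \ref{select}, all the intervals of Definition \ref{est} with $\epsilon\geq\epsilon_*$ contain $g(0,t)$. The final intersection is thus contained in the interval for $\epsilon_*$, and
\[
|\hat g(z)-g(0,t)|\leq100\Lambda^2\epsilon_*\leq C\delta.
\]
Now $z\in G(t)$ if and only if $g(0,t)\geq0$, and $d(z,\Gamma)\leq|g(0,t)|$. Together with Lemma \ref{pilot}, this shows that every misclassified grid point is within $C\delta$ of $\Gamma$. Since $1/n\leq\delta$,
\begin{equation}\label{final}
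\hat G_n(t)\triangle G(t)\subset\Gamma\oplus B_{C\delta}[0].
\end{equation}
The theorem follows from (\ref{convert}).\hfill$\Box$

\medskip\noindent\emph{Proof of Corollary \ref{cor}.}

The first claim follows from Proposition \ref{AB}, Theorem \ref{upper} and the Borel--Cantelli lemma. Fix $t$ and omit it from the notation. Under (A), $r_0>0$ by Theorems 1 and 2 of Walther (1997). Let $\Delta=C\delta$, with $C$ large. Almost surely, for large $n$, we have (\ref{final}) and $d_H(\hat G_n,G)\leq\Delta$.

\begin{enumerate}
\item Let $\Delta<r<r_0$ and $z_0\in\Gamma$. Take balls of radius $r$ that miss $G$ and contain points tending to $z_0$. A limit ball misses $G$ and is tangent to $\Gamma$ at $z_0$, so it is $B_r(z_0+r\eta)$.

It follows that $G\oplus B_\Delta[0]$ is $(r-\Delta)$-convex. Indeed, if $d(w,G)\geq r$, then $B_{r-\Delta}(w)$ misses this set. If $\Delta<d(w,G)<r$ and $z_0\in G$ is nearest to $w$, then $B_{r-\Delta}(z_0+r\eta)$ misses it and contains $w$. Hence, for $0<r'<r_0-\Delta$,
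\begin{equation}\label{hull}
\hat G_n\subset C_{r'}(\hat G_n)\subset G\oplus B_\Delta[0]\subset\hat G_n\oplus B_{2\Delta}[0].
\end{equation}
Since $2\Delta\leq\rho$, we get $\hat r_n\geq\min\{r_0-\Delta,n\}$.

\item Suppose that $r_0<r'<r<\hat r_n$ along a subsequence, and pick $w\in C_{r'}(G)\setminus G$. For large $n$ in the subsequence, $w$ lies outside $\hat G_n\oplus B_\rho[0]\supset C_r(\hat G_n)$. So $w$ lies in an open ball of radius $r$ that misses $\hat G_n$. In the limit, $w\in B_r[w']$ for some $w'$ with $B_r(w')\cap G=\emptyset$.

Some closed ball of radius $r'$ contains $w$ and lies in $B_r(w')\cup\{w\}$. It is at positive distance from $G$, so a small translate of it misses $G$ and has $w$ in its interior. This contradicts $w\in C_{r'}(G)$.
\end{enumerate}

Thus $\hat r_n\to r_0$, and eventually $\nu\hat r_n<r_0-\Delta$. The rate for the hull follows from (\ref{final}), (\ref{hull}) and (\ref{convert}).\hfill$\Box$

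\medskip\noindent\emph{Proof of Theorem \ref{lower}.}

\begin{enumerate}
\item \emph{The hypotheses.} Write $z=(x,y)$. Fix a smooth compactly supported density $f_0$ that has $t$ as a regular value and equals $t-y$ on a cube $[-2c_0,2c_0]^d$, with $0<c_0\leq t/4$. To obtain one, take a small smooth convex body with a flat face through the origin. Apply a smooth nonincreasing function to the signed distance to its boundary, and add the missing mass as a bump inside the body.

Let $\phi$ be smooth and supported in $(-1,1)^{d-1}$, with $|\phi|\leq\phi(0)=1$ and $\int\phi=0$. Let $\psi:\mathbb{R}\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For small $\delta>0$, put $h=\delta^{1/q}$ and $b=\delta^{1/p}\leq h$. Choose $J\asymp h^{-(d-1)}$ disjoint cubes $x_j+[-h,h]^{d-1}$ in $[-c_0,c_0]^{d-1}$. For $\sigma\in\{0,1\}^J$, set
\[
\phi_\sigma(x)=\sum_j\sigma_j\phi\left(\frac{x-x_j}{h}\right),\qquad f_\sigma=f_0+\delta\phi_\sigma(x)\psi(y/b).
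\]

\item \emph{They belong to the class.} Each $f_\sigma$ is a density. The perturbation has $\|\cdot\|_p\leq C\delta b^{-p}=C$, and its gradient is $O(\delta/b)=o(1)$. So $\|\nabla f_\sigma\|\geq c$ on $\{|f_\sigma-t|\leq c\}$. This gives (B.3), and following the gradient flow gives (B.1).

For (B.2), let $|s-t|\leq c_0/4$. For $|\beta|\leq1$, let $\Theta_s(\beta)$ be the solution of
\[
\Theta=\beta\,\psi\left(\frac{t-s}{b}+\frac\delta b\,\Theta\right).
\]
Since $\delta/b\to0$, the solution is unique, $\Theta_s(0)=0$, and each derivative of $\Theta_s$ is bounded uniformly in $s$ and $\delta$. Within the cube, the contour of $f_\sigma$ at level $s$ is $y=t-s+\delta\Theta_s(\phi_\sigma(x))$. Moreover, $\|\delta\,\Theta_s\circ\phi_\sigma\|_q\leq C\delta h^{-q}=C$. So, for large $L$, (B.2) holds with
\[
\Phi_s=f_0-s+\delta\,\Theta_s(\phi_\sigma(x))\,\psi(y/c_0).
\]

\item \emph{Separation and information.} Within the cube, the contour at level $t$ is $y=\delta\phi_\sigma(x)$. The Kullback--Leibler divergence of the sample law under $f_\sigma$ from that under $f_0$ is at most
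\[
n\int\frac{(f_\sigma-f_0)^2}{f_0}\leq Cn\delta^2bh^{d-1}\sum_j\sigma_j=Cn\delta^{1/\kappa}\sum_j\sigma_j.
\]

For $d_H$, use $\sigma=0$ and the $J$ unit vectors. The point $(x_j,\delta)$ belongs to the $j$th level set and is at distance $\delta$ from each of the others. Take $\delta=c_1\lambda_n^\kappa$. Then $\log J\geq c\log n$, so for small $c_1$ the divergences are at most $(\log J)/10$. Proposition \ref{fano}(a) gives the first bound.

For $d_\mu$, use the vectors of Proposition \ref{fano}(b). Their level sets are at mutual distance at least $(J/8)\delta h^{d-1}\int|\phi|\geq c\delta$. Take $\delta=c_1n^{-\kappa}$. For small $c_1$ the divergences are at most $\log(2^{J/8})/10$, and Proposition \ref{fano}(a) gives the second bound.\hfill$\Box$
\end{enumerate}

\noindent\emph{Proof of Theorem \ref{one}.}

(a) Fix $N\geq q$ and let $\kappa=\kappa(p,q)$. Lemma \ref{pilot}, (\ref{tube}) and (\ref{convert}) use (B.2) only at $s=t$. So do the parts of Lemma \ref{chart} about $g(\cdot,t)$ and $\partial_yf$. We keep the estimator of Section \ref{sel} and change only $\hat g(z)$.

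\begin{enumerate}
\item \emph{The estimator.} Let $\delta$ be $\lambda_n^\kappa$ or $n^{-\kappa}$. Put $h=\delta^{1/q}$, $b=\delta^{1/p}$ and $Q=[0,h]^{d-1}$, and write $\|\cdot\|_Q$ for the sup norm on $Q$. By equivalence of norms, $Q$ can be split into a fixed number of equal cubes $R$ such that every $\pi\in\mathcal{P}_{d-1}$ has oscillation at most $\|\pi\|_Q/2$ on each of them.

Let $w_0,\dots,w_{N-1}$ satisfy $\sum_iw_i\int_i^{i+1}\ell=\ell(0)$ for all $\ell\in\mathcal{P}_1$. With $|R|$ the volume of $R$, define
\[
F_n(\pi,R)=\frac1{b|R|}\sum_iw_iP_n\left\{x\in R,\ ib<y-\pi(x)\leq(i+1)b\right\}.
\]
Let $\hat\pi$ minimize $\max_R|F_n(\pi,R)-t|$, up to $1/n$, among the $\pi\in\mathcal{P}_{d-1}$ with rational coefficients and $\|\pi\|_Q\leq3\rho/4$. Set $\hat g(z)=\hat\pi(0)$.

\item \emph{A basic inequality.} Fix a regular pair. For each $\pi$, let $Y(\pi)=\max_R|F_n(\pi,R)-\mathbb{E}F_n(\pi,R)|$. By Taylor's formula in $y$, $\mathbb{E}F_n(\pi,R)$ is within $Cb^p=C\delta$ of the mean of $f(x,\pi(x))$ over $R$. Some nonrandom competitor $\pi_0$ satisfies $\|\pi_0-g(\cdot,t)\|_Q\leq C\delta$, and hence $|f(x,\pi_0(x))-t|\leq C\delta$.

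By the choice of $\hat\pi$, the mean of $f(x,\hat\pi(x))-f(x,\pi_0(x))$ over each $R$ is at most $C\delta+Y(\hat\pi)+Y(\pi_0)$ in absolute value. On a cube $R$ where $|\hat\pi-\pi_0|$ attains its maximum, this difference has constant sign and modulus at least $c\|\hat\pi-\pi_0\|_Q$, because $\partial_yf\leq-c$. Therefore
\begin{equation}\label{basic}
\|\hat\pi-\pi_0\|_Q\leq C\left(\delta+Y(\hat\pi)+Y(\pi_0)\right).
\end{equation}

\item \emph{Hausdorff distance.} Each slab has probability at most $Cbh^{d-1}$, and $a\leq bh^{d-1}$. So on $\Omega_n$ we have $Y\leq C\{a/(bh^{d-1})\}^{1/2}$ for all competitors. For $\delta=\lambda_n^\kappa$ this is at most $C\delta$. Then (\ref{basic}) gives (\ref{final}), and hence (\ref{bound}).

\item \emph{Distance in measure.} Let $\delta=n^{-\kappa}$. Since $p>1$, the same bound gives $\|\hat\pi-\pi_0\|_Q\leq C\delta\sqrt{\log n}\leq b$ on $\Omega_n$. The slabs of all $\pi$ with $\|\pi-\pi_0\|_Q\leq b$ lie in one nonrandom set of probability at most $Cbh^{d-1}$. By Proposition \ref{VC}(b), the supremum of $Y(\pi)^2$ over these $\pi$ has expectation at most $C/(nbh^{d-1})=C\delta^2$.

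Apply (\ref{basic}) and Markov's inequality, and sum over the at most $2d$ directions that are regular at $z$. The probability that $\Omega_n$ holds and a grid point $z$ is misclassified is then at most $C\delta^2/d(z,\Gamma)^2$. It is zero if $d(z,\Gamma)>2\rho^2$. Since $1/n=o(\delta)$,
\[
\mathbb{E}\left[d_\mu(\check G,G(t))\mathbf{1}_{\Omega_n}\right]\leq C\int_{\Gamma\oplus B_1[0]}\min\left\{1,\frac{\delta^2}{d(w,\Gamma)^2}\right\}dw\leq C\delta,
\]
where (\ref{tube}) is applied on dyadic shells. Finally, $\check G$ always lies within distance one of the sample, so $\mu(\check G)\leq Cn$. The complement of $\Omega_n$ thus contributes at most $C/n$.
\end{enumerate}

(b) Take $f_0$, $\phi$ and $\psi$ from the proof of Theorem \ref{lower}. Put $h=\delta^{1/q'}$, $b'=\delta^{1/p'}$ and $b=\delta^{1/p}<b'$, and define
\[
f_1=f_0+\delta\phi(x/h)\psi(y/b'),\qquad f_2=f_1-\delta\phi(x/h)\psi(y/b).
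\]
That proof shows that $f_1\in\mathcal{F}_t(p',q',L)$, and the same argument gives (B.1) and (B.3) for $f_2$ with index $p$. In the cube, $f_2(x,0)=t$ and $\partial_yf_2<0$. So $f_2$ and $f_0$ have the same level set at $t$, and $f_2\in\mathcal{F}^1_t(p,q,L)$.

The level sets of $f_1$ and $f_2$ are at Hausdorff distance at least $\delta$. The divergence between the sample laws is at most $Cn\delta^2bh^{d-1}=Cn\delta^{1/\kappa(p,q')}$. Take $\delta=c_1n^{-\kappa(p,q')}$ with $c_1$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, under one of the two laws, any estimator has error at least $\delta/2$ with probability at least $1/4$.\hfill$\Box$

\section{Appendix}\label{app}

Part (a) of Proposition \ref{VC} follows from the two relative deviation inequalities of Vapnik and Chervonenkis, see Theorem 5.1 in Boucheron, Bousquet and Lugosi (2005), because $|\sqrt x-\sqrt y|\leq|x-y|/\sqrt{\max\{x,y\}}$. Part (b) combines Theorems 2.6.7 and 2.14.1 in van der Vaart and Wellner (1996).

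\begin{proposition}\label{VC}
Let $\mathcal{S}$ be a class of Borel sets.
\begin{enumerate}
\item[(a)] If $\mathcal{S}$ has at most $k$ traces on any $2n$ points, then for $a>0$,
\[
\mathbb{P}\left(\sup_{S\in\mathcal{S}}\left|\sqrt{P_n(S)}-\sqrt{P(S)}\right|>\sqrt a\right)\leq8ke^{-na/4}.
\]
\item[(b)] If $\mathcal{S}$ is a countable VC class of subsets of a set $S_0$, then
\[\mathbb{E}\sup_{S\in\mathcal{S}}|P_n(S)-P(S)|^2\leq CP(S_0)/n,\]
where $C$ depends only on the VC dimension.
\end{enumerate}
\end{proposition}

The next statements are contained in Theorem 2.5 and Lemma 2.9 of Tsybakov (2009).

\begin{proposition}\label{fano}
\begin{enumerate}
\item[(a)] Let $\theta_0,\dots,\theta_k$ be parameters at mutual distance at least $2\Delta$. Suppose that the Kullback--Leibler divergence of each of their laws from the law of $\theta_0$ is at most $(\log k)/10$. If $k$ exceeds an absolute constant, then every estimator has error at least $\Delta$ with probability at least $1/2$ under one of these laws.
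\item[(b)] For $J\geq8$, there are $k\geq2^{J/8}$ and vectors $\sigma^0=0,\sigma^1,\dots,\sigma^k$ in $\{0,1\}^J$ at mutual Hamming distance at least $J/8$.
\end{enumerate}
\end{proposition}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Cheng, M.-Y. and Hall, P. (2003). Reducing variance in nonparametric surface estimation. \emph{J. Multivariate Anal.} 86, 375--397.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.
\item Hartigan, J. A. (1987). Estimation of a convex density contour in two dimensions. \emph{J. Amer. Statist. Assoc.} 82, 267--270.
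\item Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\item Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.
\item Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. \emph{Probab. Theory Related Fields} 121, 137--170.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \emph{Ann. Statist.} 23, 855--881.
\item Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. \emph{Bernoulli} 15, 1154--1178.
\item Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2014). A fully data-driven method for estimating density level sets. arXiv:1411.7687.
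\item Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2022). A data-adaptive method for estimating density level sets under shape conditions. \emph{Ann. Statist.} 50, doi:10.1214/21-AOS2168. See also arXiv:1905.02897.
\item Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. \emph{Ann. Statist.} 37, 2760--2782.
\item Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. \emph{Ann. Statist.} 25, 948--969.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25, 2273--2299.
\end{list}

\end{document}
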